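# Attaining the optimal $1/t^4$ rate in violation-free distributed optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that share physical resources often have to act after a limited number of communication rounds, and their decisions must then satisfy the coupling constraints. Liu, Tan, Wu, Dimarogonas and Johansson achieved this with objective error $O(R^2/t^2)$ after $t$ rounds, where $R$ is the initial distance to an optimal auxiliary variable. We show that under their assumptions the optimal rate is $\Theta(R^2/t^4)$. First, we pass the constraints through a diffusion operator, which gives a problem with a closed-form projection. Fast polynomial approximations of this operator do not preserve inequalities, so we construct a nonlinear filter that has the same speed and is insensitive to the amount of slack. Then we obtain a violation-free algorithm with error $O(R^2/t^4)$ on every network, for any mixture of equality and inequality constraints. Finally, we prove that no algorithm has a better exponent, and that our dependence on the condition number $\kappa$ is optimal among zero-respecting methods up to a factor $\ln^2(2\kappa)$.

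## 1 Introduction

In economic dispatch and in safe multi-agent control, an iterative solver is stopped when a decision is due. On a large network this may happen long before information has crossed the graph. The solver should therefore be feasible at all times, and its error bound should be informative in this early regime.

Liu et al. [1] met both requirements by allocating each constraint among the agents through a term $(I-P)y$, where $P$ is a weight matrix and $y$ is an auxiliary variable. Every $y$ yields a feasible decision, whose cost $\phi(y)$ is smooth and convex in $y$. An accelerated method then has error $O(\|y^{(0)}-y^*\|^2/t^2)$, which is the optimal order for general smooth convex functions. But $\phi$ has additional structure, and the agents are free to exchange more than its gradient. This work asks how small the error can be made in terms of the same distance.

### 1.1 Related works

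Feasibility at all times has also been obtained with barrier functions [2], with a safety correction of primal-dual iterates [3], and in continuous time by regularizing the auxiliary variables [4]. The methods in [2,4] converge to a neighborhood of the optimum. The method in [3] converges exactly, with a linear rate for equality constraints.

A second line of work seeks the best dependence on the spectral gap. Chebyshev acceleration gives optimal linear rates for consensus problems [5] and for affine equality constraints [6,7]. The accelerated methods in [8] also cover inequalities. These linear rates give no useful decrease until $t$ exceeds the inverse square root of the gap.

Polynomial filters can help without a spectral gap as well, as shown for averaging in [9]. For identical quadratic costs and one equality constraint, the objective error is the squared residual of a Laplacian system, and a $t^{-4}$ bound is classical [10]. This argument fails for inequalities. A filter with a negative entry turns one agent's slack into another agent's shortage, and the slack is not bounded in terms of $y^*$. A related obstacle is negative load in second-order diffusion [11]. Rates of order $t^{-4}$ are also known for squared gradient norms [12], but these do not give the same rate for $\phi(y)-\phi(y^*)$.

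To summarize, for the problem class of [1] we know of no bound in terms of $\|y^{(0)}-y^*\|$ that is uniform over networks and better than order $t^{-2}$.

### 1.2 Our contribution

Let $R=\|y^{(0)}-y^*\|$ for any minimizer $y^*$ of $\phi$. Let $\beta$ and $\kappa$ be the local smoothness constant and condition number defined in Section 2.

i) We give a violation-free algorithm whose error after $t$ rounds is
$$O\Big(\beta R^2\min\Big\{\frac1{t^2},\ \frac{\kappa\ln^2(2\kappa)}{t^4}\Big\}\Big).$$
The constant is absolute. The algorithm needs no knowledge of $R$, the horizon, the network size, the spectral gap or the active constraints (Theorem 1).

ii) Every violation-free algorithm has worst-case error $\Omega(\beta R^2/t^4)$, even with unlimited messages and computation. Zero-respecting algorithms have worst-case error $\Omega(\beta R^2\min\{t^{-2},\kappa t^{-4}\})$ (Theorem 2).

iii) Gradient-span methods on $\phi$, and allocations that are linear in the data, cannot improve on $t^{-2}$, even when $\kappa=1$ (Proposition 2).

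The main new tool is the filter in Algorithm 1. It withholds slack from the diffusion and releases it in proportion to a locally computed estimate of demand. Its backward pass alternates smoothing and truncation at decreasing scales, an idea we took from the construction of smooth bump functions in [13]. The outer method combines Tikhonov regularization under a source condition [14] with a standard accelerated iteration [15].

### 1.3 Paper organization and notation

Section 2 states the problem. Section 3 develops the algorithm and Section 4 analyzes it. Section 5 contains the lower bounds, and Section 6 concludes.

Norms are Euclidean or spectral. Vector inequalities, maxima and absolute values are entrywise, and $v_\pm=\max(\pm v,0)$. The pseudoinverse of $L$ is $L^\dagger$. The symbols $O,\Omega,\Theta$ hide only absolute constants, except in informal statements of rates in $t$.

## 2 Problem statement

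### 2.1 Basic setup

Consider $N$ agents and the problem
$$\min_{x}\ \sum_{i=1}^N f_i(x_i)\quad\text{s.t.}\quad \sum_{i\in\mathcal V^{[l]}}\big(A_i^{[l]}x_i+b_i^{[l]}\big)\ \begin{cases}\le 0,&1\le l\le M,\\ =0,&M<l\le M+Q.\end{cases}\tag{1}$$
Here $\mathcal V^{[l]}$ is the set of agents involved in constraint $l$. We discard agents that are involved in no constraint. Let $A_i$ and $b_i$ collect the rows $A_i^{[l]}$ and entries $b_i^{[l]}$ with $i\in\mathcal V^{[l]}$. Our two assumptions are those of [1, Theorem 1].

**Assumption 1.** Each $f_i$ is $\nu$-strongly convex with $\nu>0$ and has an $\alpha$-Lipschitz gradient. Each $A_i$ has full row rank.

The agents know constants
$$0<\sigma\le\frac{\nu}{\max_i\lambda_{\max}(A_iA_i^T)},\qquad \beta\ge\frac{\alpha}{\min_i\lambda_{\min}(A_iA_i^T)},$$
and we put $\kappa=\beta/\sigma$. The cost of a resource usage $a=(a_i^{[l]})$ is
$$h(a)=\sum_i h_i(a_i),\qquad h_i(a_i)=\min\{f_i(x_i):A_ix_i+b_i=a_i\}.$$
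Agent $i$ obtains $-\nabla h_i(a_i)$ as the multiplier of this local problem.

A vector such as $a$ has one *block* $a^{[l]}\in\mathbb R^{\mathcal V^{[l]}}$ per constraint. We write $a\preceq0$ if its inequality blocks are nonpositive and its equality blocks vanish.

### 2.2 Communication network

**Assumption 2.** The communication graph is undirected, and each $\mathcal V^{[l]}$ induces a connected subgraph.

Let $P^{[l]}$ be a symmetric stochastic matrix that is positive exactly on the diagonal and on the edges of this subgraph. Put
$$L=\operatorname{blkdiag}(I-P^{[l]}),\qquad W=I-L/2.$$
Then $W$ is entrywise nonnegative, and its spectrum lies in $[0,1]$. A product with $W$ takes one synchronous round, with one scalar per constraint sent each way on each link.

Following [1], define
$$\phi(y)=\min\{h(a):a+Ly\preceq0\}.\tag{2}$$
Once $Ly$ is known, this problem separates over the agents. Denote its solution by $a(y)$ and the corresponding decisions by $x(y)$.

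Call $a$ *feasible* if its block sums satisfy the constraints of (1). The range of $L$ consists of the vectors with zero block sums, so $a$ is feasible exactly when $a+Ly\preceq0$ for some $y$ [1, Proposition 1]. Hence $x(y)$ is feasible for every $y$, and $\phi^*=\min\phi$ is the optimal value of (1).

We take $y^{(0)}=0$, which amounts to absorbing $Ly^{(0)}$ into $b$. Fix any minimizer $y^*$ of $\phi$, and set
$$R=\|y^*\|,\quad a^*=a(y^*),\quad \mu^*=-\nabla h(a^*),\quad s^*=-a^*-Ly^*.$$
An algorithm is *violation-free* if its decision $x^{(t)}$ after $t$ rounds is feasible for every $t$. Its *error* is $\sum_if_i(x_i^{(t)})-\phi^*$.

**Lemma 1.** *Under Assumptions 1 and 2:*

*i) $h$ is $\sigma$-strongly convex and $\beta$-smooth, and $\phi$ is convex and $4\beta$-smooth.*

*ii) Every feasible $a$ satisfies $h(a)-\phi^*\ge\frac\sigma2\|a-a^*\|^2$.*

*iii) $\mu^*$ is constant on each block. On an equality block, $s^*=0$. On an inequality block, $\mu^*\ge0$, $s^*\ge0$, and one of the two vanishes identically.*

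**Proof.** The conjugate of $h_i$ is $\lambda\mapsto f_i^*(A_i^T\lambda)+\langle\lambda,b_i\rangle$. It is $1/\beta$-strongly convex and $1/\sigma$-smooth, which proves the claim on $h$.

The function $u\mapsto\min\{h(a):a-u\preceq0\}$ is the infimal convolution of $h$ with the indicator of a closed convex cone. Its conjugate is again $1/\beta$-strongly convex, so it is $\beta$-smooth. Since $\|L\|\le2$, i) follows.

The vector $a^*$ minimizes $h$ over feasible vectors, which gives ii). The KKT conditions of this problem give iii), because $\mathbf 1^Ts^{*[l]}=-\mathbf 1^Ta^{*[l]}$. ∎

## 3 Problem reformulation and algorithm

### 3.1 Problem reformulation

For $j\ge0$, define the nonnegative matrices
$$S_j=W^{3\cdot4^j},\qquad H_j=W^{4^j-1}.$$
Thus $H_0=I$ and $H_{j+1}=S_jH_j$.

**Lemma 2.** *i) $\|H_jL\|\le2\cdot4^{-j}$ for $j\ge0$.*

*ii) For $n\ge1$ there is $\zeta^*$ with $(I-H_n^2)\zeta^*=H_nLy^*$ and $\|\zeta^*\|\le\frac43\,4^{-n}R$.*

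*iii) For an integer $r\ge1$ and $0<\eta<1$, there is a polynomial $\pi$ of degree at most $\sqrt{2r\ln(4/\eta)}$ with $\pi(1)=1$, such that $|\pi(w)|\le1$ and $|\pi(w)-w^r|\le\eta$ on $[-1,1]$.*

**Proof.** i) On $[0,1]$ we have $r(1-w)w^{r-1}\le1-w^r\le1$. Take $r=4^j$.

ii) Put $r=4^n-1$ and $\zeta^*=2W^r(\sum_{i=0}^{2r-1}W^i)^{-1}y^*$. The identity follows from $L=2(I-W)$. The arithmetic-geometric mean inequality gives $\sum_{i=0}^{2r-1}w^i\ge2rw^r$ on $[0,1]$, so $\|\zeta^*\|\le R/r$.

iii) We use the classical argument in [16]. Let $C_k$ be the Chebyshev polynomials and $Z$ a sum of $r$ independent uniform signs. Then $w^r=\mathbb E\,C_{|Z|}(w)$. Replace $C_{|Z|}$ by $1$ on the event $|Z|>\sqrt{2r\ln(4/\eta)}$, which has probability at most $\eta/2$ by Hoeffding's inequality. ∎

The algorithm is motivated by the filtered problem
$$\min_{a,\zeta}\ h(a)+\frac\sigma2\langle\zeta,(I-H_n^2)\zeta\rangle\quad\text{s.t.}\quad H_na+(I-H_n^2)\zeta\preceq0.\tag{3}$$
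Its constraint implies that $a$ is feasible. The pair $(a^*,\zeta^*)$ satisfies the constraint, because the left side equals $-H_ns^*$, and it costs at most $\phi^*+\sigma R^216^{-n}$.

Projection is also explicit. For the squared seminorm $\|a\|^2+\langle\zeta,(I-H_n^2)\zeta\rangle$, a nearest point of the constraint set is $(a-H_np,\zeta-p)$. Here $p$ is $H_na+(I-H_n^2)\zeta$, replaced by its positive part on the inequality blocks.

If $H_n$ could be applied in $O(2^n)$ rounds, (3) would give the rate $t^{-4}$. Lemma 2 iii) does this approximately. However, the approximation error is multiplied by the slack $s^*$, which can be arbitrarily large even when $R=0$.

### 3.2 One-sided filter and minimization algorithm

Fix $0<\rho\le1/48$. For $0\le j<k$, let $S_{k,j}=\pi(W)$ be given by Lemma 2 iii) with $r=3\cdot4^j$ and $\eta=\rho^{2(k-j)}$. This matrix is symmetric, fixes blockwise constant vectors, and satisfies
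$$\|S_{k,j}\|\le1,\qquad\|S_{k,j}-S_j\|\le\rho^{2(k-j)}.\tag{4}$$
Put
$$\hat H_n=S_{n,n-1}\cdots S_{n,0},\qquad T_n=I-\hat H_n^2.$$
Then $\|\hat H_n-H_n\|\le\rho$, and the spectrum of $T_n$ lies in $[0,1]$. Polynomial division gives polynomials $D_{k,j}$ and $D_n$ in $W$ with
$$I-S_{k,j}=LD_{k,j},\qquad I-\hat H_n=LD_n.$$

Algorithm 1 computes a substitute for $(\xi+H_nc)_+$. The threshold vector $\theta_j$ limits the slack that each agent releases at scale $j$.

---

**Algorithm 1: One-sided filter**

**Input:** vectors $c,\xi$ and a scale $n\ge1$. The blocks are processed in parallel.

On an equality block, return $p=\xi+\hat H_nc$ and $y'=-D_nc$.

On an inequality block, set $\theta_0=\dots=\theta_{n-1}=0$. Put $\xi_k=0$ for $k<n$ and $\xi_n=\xi$. For $k=1,\dots,n$, perform the following *sweep*.

1. Set $F_0=c$ and $F_{j+1}=S_{k,j}\max(F_j,-\theta_j)$ for $j=0,\dots,k-1$.
2. Set $g_k=(\xi_k+F_k)_+$. For $j=k-1,\dots,0$, set $g_j=(S_{k,j}g_{j+1})_+$ and $\theta_j\leftarrow\theta_j+\rho^{j-k}g_j$.
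3. Repeat step 1 with the new thresholds, call the results $F_j'$, and set $p=(\xi_k+F_k')_+$.

After sweep $n$, return $p$ and $y'=-\sum_{j<n}D_{n,j}\max(F_j',-\theta_j)$.

---

The outer method uses the following accelerated iteration [15] for a $\beta$-smooth function $\Phi$. Let $\gamma_\tau=\tau/(2\beta)$, $\Gamma_\tau=\tau(\tau+1)/(4\beta)$ and $\bar v_0=v_0$. For $\tau\ge1$,
$$w_\tau=\frac{\Gamma_{\tau-1}\bar v_{\tau-1}+\gamma_\tau v_{\tau-1}}{\Gamma_\tau},\quad z_\tau=v_{\tau-1}-\gamma_\tau\nabla\Phi(w_\tau),\quad\bar v_\tau=\frac{\Gamma_{\tau-1}\bar v_{\tau-1}+\gamma_\tau v_\tau}{\Gamma_\tau},\tag{5}$$
where $v_\tau$ is obtained from $z_\tau$ as specified below. At scale $n$ we use
$$\Phi(a,\zeta)=h(a)+\frac\sigma2\langle\zeta,T_n\zeta\rangle,\qquad\langle(a,\zeta),(a',\zeta')\rangle_n=\langle a,a'\rangle+\langle\zeta,T_n\zeta'\rangle.$$
With respect to this semi-inner product, $\Phi$ is convex and $\beta$-smooth, with gradient $\nabla\Phi(a,\zeta)=(\nabla h(a),\sigma\zeta)$.

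To *adopt* $y$ means that the agents compute $Ly$, switch to $x(y)$, and hold this decision until the next adoption.

---

**Algorithm 2: Violation-free multiscale method**

**Parameters:** $K=\lceil12\sqrt\kappa\rceil$; $\rho=\rho_1/K^3$ for a small absolute constant $\rho_1$; the least integer $n_0\ge0$ with $4^{n_0}\ge\ln(2\kappa)$.

**Warm-up.** Run $K4^{n_0}$ iterations of (5) on $\phi$, with $4\beta$ in place of $\beta$, $v_0=0$ and $v_\tau=z_\tau$. Adopt each $\bar v_\tau$, starting with $\bar v_0$. As in [1], $\nabla\phi$ is $L$ times the vector of multipliers of (2).

**Stage $n$**, for $n=n_0+1,n_0+2,\dots$

1. Set $v_0=(a(y),0)$, where $y$ is the last adopted variable.
2. For $\tau=1,\dots,K$, run (5) on $\Phi$, choosing $v_\tau$ as follows.
   - Write $z_\tau=(c-q,\zeta)$, where $c$ is the first component of $v_{\tau-1}$ and $q$ is the first component of $\gamma_\tau\nabla\Phi(w_\tau)$.
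   - Apply Algorithm 1 to $c$ and $\xi=T_n\zeta-\hat H_nq$, obtaining $p$ and $y'$.
   - Set $v_\tau=(c-q-\hat H_np,\ \zeta-p)$ and $y_\tau=y'+D_n\big((I+\hat H_n)\zeta+q-p\big)$.
3. Adopt $y=\sum_{\tau=1}^K\gamma_\tau y_\tau/\Gamma_K$.

---

## 4 Convergence analysis

### 4.1 Accuracy of the filter

The exact vector $p=(\xi+H_nc)_+$ satisfies $\langle p,p-\xi-H_nu\rangle\le0$ for every $u\ge c$. Algorithm 1 need not approximate this vector, but it nearly satisfies the same inequality. The defect is controlled by $u$ and does not depend on the size of $u-c$.

**Proposition 1.** *Let $\rho$ be smaller than a suitable absolute constant. Algorithm 1 takes $O(2^n\sqrt{\ln(1/\rho)})$ rounds, and its output satisfies*
$$c+\xi-p+Ly'\preceq0.\tag{6}$$
*Now restrict all vectors to one block. Suppose that a vector $u$ and scalars $m,\epsilon$ satisfy*
$$\|\xi-m\mathbf 1\|\le\epsilon,\qquad\|H_ju\|\le4^{n-j}\epsilon\quad(0\le j\le n).$$
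*On an equality block, assume $u=c$. On an inequality block, assume $u\ge c$, $m\ge0$, and that $m=0$ or $u=c$. Then*
$$\|p-m\mathbf 1\|\le11\epsilon,\qquad\langle p,p-\xi-H_nu\rangle\le O(\rho)\epsilon^2.\tag{7}$$

**Proof.** The degree of $S_{k,j}$ is $O(2^j\sqrt{(k-j)\ln(1/\rho)})$. Summing over $j<k\le n$ gives the number of rounds.

On an equality block, (6) is immediate. On an inequality block, put $Z_j=\max(F_j',-\theta_j)$ in the last sweep. Then
$$F_{j+1}'=Z_j-LD_{n,j}Z_j\ge F_j'-LD_{n,j}Z_j.$$
Hence $p\ge\xi+F_n'\ge\xi+c+Ly'$, which is (6).

We turn to (7). On an equality block,
$$p-\xi-H_nu=\sum_{j<n}S_{n,n-1}\cdots S_{n,j+1}(S_{n,j}-S_j)H_ju.$$
This vector has zero sum and norm at most $\sum_{d\ge1}(4\rho^2)^d\epsilon\le\rho\epsilon$. Thus $\|p-m\mathbf 1\|\le3\epsilon$, and the inner product in (7) is at most $3\rho\epsilon^2$.

Consider an inequality block. Put $\epsilon_j=4^{n-j}\epsilon$, $m_k=0$ for $k<n$, and $m_n=m$. For thresholds $\theta\ge0$, define the *exact pass*
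$$G_0=c,\qquad G_{j+1}=S_j\max(G_j,-\theta_j).$$
Since $S_j$ is a nonnegative contraction,
$$G_j\text{ is nonincreasing in }\theta,\qquad G_j\ge H_jc,\qquad\|(G_{j+1})_+\|\le\|(G_j)_+\|.\tag{8}$$
We prove by induction that, at the start of sweep $k$,
$$\|(G_j)_+\|\le2\epsilon_j,\qquad\|\theta_j\|\le\rho^{j-k}\epsilon_k\qquad(0\le j<k).\tag{9}$$
For $k=1$ this follows from $c\le u$. Assume (9) for some $k\le n$. None of the constants below depends on $k$ or $n$.

*Step 1: computed passes are close to exact passes.* Call thresholds *admissible* if they dominate those at the start of the sweep and, when $m_k=0$, also satisfy $\|\theta_j\|\le12\rho^{j-k}\epsilon_k$ for $j<k$. The starting thresholds are admissible.

We have $|\max(G_j,-\theta_j)|=(G_j)_++\min(\theta_j,(G_j)_-)$. If $m_k>0$, then $c=u$, so $(G_j)_-\le|H_ju|$ by (8). Also $\epsilon_j\le\rho^{j-k}\epsilon_k$. In both cases, admissible thresholds therefore give
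$$\|\max(G_j,-\theta_j)\|\le14\rho^{j-k}\epsilon_k\qquad(j<k).$$
Let $F_j$ be the computed pass with the same thresholds, and let $\omega_j=(S_{k,j}-S_j)\max(F_j,-\theta_j)$. By (4) and nonexpansiveness of the maximum,
$$\|F_{j+1}-G_{j+1}\|\le\|F_j-G_j\|+14\rho^{k-j}\epsilon_k.$$
Consequently
$$\max_{j\le k}\|F_j-G_j\|\le O(\rho)\epsilon_k,\qquad\sum_{j<k}\|\omega_j\|\le O(\rho)\epsilon_k.\tag{10}$$
By (8) and (9), $\|(G_k)_+\|\le2\epsilon_{k-1}=8\epsilon_k$. For small $\rho$ this gives $\|(F_k)_+\|\le9\epsilon_k$, and also $\|F_k\|\le10\epsilon_k$ when $m_k>0$. In both cases,
$$\|(\xi_k+F_k)_+-m_k\mathbf 1\|\le11\epsilon_k.\tag{11}$$

*Step 2: the backward pass.* From here on, unprimed quantities refer to the starting thresholds and primed quantities to the updated ones.

The map $v\mapsto(S_{k,j}v)_+$ is nonexpansive and fixes $m_k\mathbf 1$. By (11),
$$\|g_j-m_k\mathbf 1\|\le11\epsilon_k\qquad(j\le k).\tag{12}$$
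Hence $\theta'$ is admissible, and Step 1 applies to the second pass too. In particular, $\|p-m_k\mathbf 1\|\le11\epsilon_k$. Since $G_k'\le G_k$, (10) gives
$$\|(p-g_k)_+\|\le\|(F_k'-F_k)_+\|\le O(\rho)\epsilon_k.\tag{13}$$

*Step 3: the withheld slack has little weight against $p$.* Define
$$V_0=u,\qquad V_{j+1}=S_jV_j+\omega_j'.$$
Each $\omega_j'$ has zero sum. By (10), $V_j-H_ju$ has zero sum and norm $O(\rho)\epsilon_k$. Thus $\|V_j\|\le2\epsilon_j$ for $j\le k$. Put
$$X_j=(F_j'-V_j)_+,\qquad Y_j=\big(\max(F_j',-\theta_j')-V_j\big)_+.$$
Both vectors are at most $(F_j')_++|V_j|$. Hence $\|Y_j\|\le5\epsilon_j$ for $j<k$, and $\|X_k\|\le11\epsilon_k$.

The terms $\omega'_j$ cancel in the difference $F_{j+1}'-V_{j+1}=S_j(\max(F_j',-\theta_j')-V_j)$. Together with $\theta_j'\ge\rho^{j-k}g_j$, this gives
$$X_0=0,\qquad X_{j+1}\le S_jY_j,\qquad Y_j\le X_j+\big(|V_j|-\rho^{j-k}g_j\big)_+.$$
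The definition of $g_j$ gives
$$S_jg_{j+1}\le g_j+(S_j-S_{k,j})(g_{j+1}-m_k\mathbf 1).$$
For scalars $g\ge0$ and $\Lambda>0$ we have $g\,(v-\Lambda g)_+\le v^2/(4\Lambda)$. Writing $d=k-j$ and using (4) and (12), we obtain
$$\begin{aligned}\langle g_{j+1},X_{j+1}\rangle&\le\langle S_jg_{j+1},Y_j\rangle\\&\le\langle g_j,Y_j\rangle+55\rho^{2d}\epsilon_k\epsilon_j\\&\le\langle g_j,X_j\rangle+\big((16\rho)^d+55(4\rho^2)^d\big)\epsilon_k^2.\end{aligned}$$
Summing over $j$ yields $\langle g_k,X_k\rangle\le O(\rho)\epsilon_k^2$. By (13), also $\langle p,X_k\rangle\le O(\rho)\epsilon_k^2$. Since $\|p\|^2=\langle p,\xi_k+F_k'\rangle$,
$$\langle p,p-\xi_k-H_ku\rangle\le\langle p,X_k\rangle+\langle p-m_k\mathbf 1,V_k-H_ku\rangle\le O(\rho)\epsilon_k^2.\tag{14}$$
For $k=n$, this completes the proof of (7).

*Step 4: closing the induction.* If $k<n$, then $p=(F_k')_+$, and (14) gives $\|p\|^2\le\epsilon_k\|p\|+O(\rho)\epsilon_k^2$. For small $\rho$ we get $\|p\|\le\frac32\epsilon_k$, and (10) gives $\|(G_k')_+\|\le2\epsilon_k$. The bounds on $(G_j')_+$ for $j<k$ persist by (8).

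Finally, $\theta_k=0$, and for $j<k$,
$$\|\theta_j'\|\le12\rho^{j-k}\epsilon_k=48\rho\cdot\rho^{j-k-1}\epsilon_{k+1}\le\rho^{j-k-1}\epsilon_{k+1}.$$
Thus (9) holds for $k+1$. ∎

### 4.2 Rate of convergence

We first record the usual estimate for (5), allowing an arbitrary choice of $v_\tau$.

**Lemma 3.** *Let $\Phi$ be convex and $\beta$-smooth with respect to a semi-inner product. For any $v^*$, put $E_\tau=\langle z_\tau-v_\tau,v^*-v_\tau\rangle$. Then*
$$\Gamma_\tau\big(\Phi(\bar v_\tau)-\Phi(v^*)\big)+\tfrac12\|v_\tau-v^*\|^2\le\tfrac12\|v_0-v^*\|^2+E_1+\dots+E_\tau.$$

**Proof.** Let $\ell\le\Phi$ be the linearization at $w_\tau$. Smoothness and $\beta\gamma_\tau^2\le\Gamma_\tau$ give
$$\Gamma_\tau\Phi(\bar v_\tau)\le\Gamma_{\tau-1}\Phi(\bar v_{\tau-1})+\gamma_\tau\ell(v_\tau)+\tfrac12\|v_\tau-v_{\tau-1}\|^2.$$
Since $\gamma_\tau\nabla\Phi(w_\tau)=v_{\tau-1}-z_\tau$,
$$\gamma_\tau\big(\ell(v_\tau)-\ell(v^*)\big)=\tfrac12\|v_{\tau-1}-v^*\|^2-\tfrac12\|v_\tau-v^*\|^2-\tfrac12\|v_\tau-v_{\tau-1}\|^2+E_\tau.$$
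Substitute this identity, use $\ell(v^*)\le\Phi(v^*)$, and sum over the iterations. ∎

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and let $\rho_1$ be a sufficiently small absolute constant. Then Algorithm 2 is violation-free. There is an absolute constant $C$ such that, for every $t\ge1$ and every minimizer $y^*$ of $\phi$,*
$$\sum_{i=1}^Nf_i(x_i^{(t)})-\phi^*\le C\beta\|y^*\|^2\min\Big\{\frac1{t^2},\ \frac{\kappa\ln^2(2\kappa)}{t^4}\Big\}.$$

**Proof.** Every decision has the form $x(y)$, so it is feasible.

The initial error is at most $2\beta R^2$ by Lemma 1. In the warm-up $E_\tau=0$, so Lemma 3 bounds the error after $\tau\ge1$ iterations by $8\beta R^2/\tau^2$. Count the warm-up as stage $n_0$. We claim that the variable adopted at the end of stage $n$ satisfies
$$\phi(y)-\phi^*\le2\sigma R^216^{-n}.\tag{15}$$
For $n=n_0$ this follows from $K^2\ge144\kappa$.

Assume (15) for $n-1$. Put $\delta=4^{-n}R$ and $v^*=(a^*,\zeta^*)$. Lemmas 1 and 2 and the choice of $K$ give
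$$\|v_0-v^*\|_n^2\le66\delta^2,\qquad\Phi(v^*)\le\phi^*+\sigma\delta^2,\qquad36\le\sigma\Gamma_K\le46.\tag{16}$$
Write $v^a$ for the first component of a pair $v$. From $LD_n=I-\hat H_n$ and (6),
$$v_\tau^a+Ly_\tau=c+\xi-p+Ly'\preceq0.\tag{17}$$
Hence $\bar v_\tau^a$ is feasible, and $\Phi(\bar v_\tau)\ge\phi^*$.

We show by induction on $\tau\le K$ that
$$E_\tau\le\delta^2/K,\qquad\|v_\tau-v^*\|_n\le13\delta.\tag{18}$$
The distance bound holds for $\tau=0$. Suppose the bounds hold before iteration $\tau$. Then $\|w_\tau-v^*\|_n\le13\delta$, since $w_\tau$ is a convex combination of $v_0,\dots,v_{\tau-1}$. As $\hat H_n\mu^*=\mu^*$,
$$\xi-\gamma_\tau\mu^*=T_n\zeta-\gamma_\tau\hat H_n\big(\nabla h(w_\tau^a)-\nabla h(a^*)\big).$$
We have $\|T_n\zeta\|\le\|T_n^{1/2}\zeta\|\le15(1+\gamma_\tau\sigma)\delta$ and $\gamma_\tau\sigma\le\gamma_\tau\beta\le K/2$. Therefore $\|\xi-\gamma_\tau\mu^*\|=O(K\delta)$.

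Apply Proposition 1 on each block $l$, with
$$u=c+s^*=(c-a^*)-Ly^*,\qquad m\mathbf 1=\gamma_\tau\mu^{*[l]},$$
$$\epsilon^{[l]}=\|(c-a^*)^{[l]}\|+2\cdot4^{-n}\|y^{*[l]}\|+\|(\xi-\gamma_\tau\mu^*)^{[l]}\|.$$
Its hypotheses follow from Lemma 1 iii) and Lemma 2 i). Since $\sum_l(\epsilon^{[l]})^2=O(K^2\delta^2)$, we get
$$\|p-\gamma_\tau\mu^*\|=O(K\delta),\qquad\langle p,p-\xi-H_nu\rangle\le O(\rho K^2\delta^2).\tag{19}$$
Now $z_\tau-v_\tau=(\hat H_np,p)$, $\hat H_n^2+T_n=I$, and $H_nu=H_n(c-a^*)-(I-H_n^2)\zeta^*$. Hence
$$E_\tau=\big\langle p,\ p-\xi-\hat H_n(c-a^*)+T_n\zeta^*\big\rangle=\langle p,p-\xi-H_nu\rangle+\langle p,e\rangle,$$
where
$$e=(H_n-\hat H_n)(c-a^*)+(H_n^2-\hat H_n^2)\zeta^*.$$
The vector $e$ has norm $O(\rho\delta)$ and zero block sums, so $\langle p,e\rangle=\langle p-\gamma_\tau\mu^*,e\rangle$. By (19), $E_\tau\le O(\rho K^2)\delta^2\le\delta^2/K$ for small $\rho_1$.

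Lemma 3 and (16) now give
$$\Gamma_\tau\big(\Phi(\bar v_\tau)-\phi^*\big)+\tfrac12\|v_\tau-v^*\|_n^2\le(34+\sigma\Gamma_\tau)\delta^2\le80\delta^2.$$
The first term is nonnegative, so (18) follows. Take $\tau=K$ and average (17). The adopted variable satisfies
$$\phi(y)-\phi^*\le\Phi(\bar v_K)-\phi^*\le\big(\tfrac{34}{36}+1\big)\sigma\delta^2,$$
which proves (15).

It remains to count rounds. The warm-up ends at time $t_0=\Theta(K4^{n_0})=\Theta(\sqrt\kappa\ln(2\kappa))$, and until then the error is $O(\beta R^2/t^2)$.

Since $\ln(1/\rho)=O(4^{n_0})$, stage $n$ takes $O(K2^{n+n_0})$ rounds. If $t\ge t_0$ and $n$ is the last completed stage, then $t=O(K2^{n+n_0})$. By (15), the error is
$$O\big(\sigma R^2K^416^{n_0}/t^4\big)=O\big(\beta R^2\kappa\ln^2(2\kappa)/t^4\big).$$
The two terms in the minimum have the same order at $t=t_0$, so the theorem follows. ∎

**Remark 1.** Suppose $M=0$, and let $\lambda$ be the smallest positive eigenvalue of $L$. Lemma 1 gives $\phi(y)-\phi^*\ge\frac12\sigma\lambda^2\operatorname{dist}(y,\arg\min\phi)^2$. By Theorem 1, $O(\sqrt{\kappa\ln(2\kappa)/\lambda})$ rounds halve this distance. Restarting therefore recovers the optimal dependence on the gap known from [5,6]. The same argument applied to a $t^{-2}$ bound gives only $O(\sqrt\kappa/\lambda)$.

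## 5 Lower bounds

On a path of $N$ agents we use edge weights $1/3$. The eigenvalues of $L$ are then $\frac43\sin^2(\pi j/(2N))$ for $0\le j<N$, so
$$\|L^\dagger\|\le3N^2/4.\tag{20}$$

To study the dependence on $\kappa$, we use the customary restriction on how coordinates are discovered. Consider instances with $A_i=I$, $b_i=0$ and quadratic $f_i$. Let $\mathcal A_i(t)$ be the smallest set of constraint indices that

- contains the support of $\nabla f_i(0)$;
- for $t\ge1$, contains $\mathcal A_j(t-1)$ whenever $j=i$ or $j$ is a neighbor of $i$;
- contains $l'$ whenever it contains some $l$ with $(\nabla^2f_i)_{ll'}\ne0$.

An algorithm is *zero-respecting* if $x_i^{(t)}$ is supported in $\mathcal A_i(t)$ on these instances. This permits any number of local gradient, conjugate-gradient-oracle or proximal evaluations per round. It includes Algorithm 2 and the algorithms of [1] started at zero.

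**Theorem 2.** *Let $t\ge1$, $R>0$ and $0<\sigma\le\beta$. Consider instances that satisfy Assumptions 1 and 2 with these constants and have a minimizer with $\|y^*\|\le R$.*

*i) Every violation-free algorithm has error at least $\beta R^2/(4608\,t^4)$ after $t$ rounds on some instance. One scalar constraint, of either type, suffices.*

*ii) Every violation-free zero-respecting algorithm has error $\Omega(\beta R^2\min\{t^{-2},\kappa t^{-4}\})$ after $t$ rounds on some instance.*

**Proof.** i) Take a path with $N=4t$, $f_i(x_i)=\frac\beta2x_i^2$ and $A_i=1$. In the first instance $b=0$, so $x^*=0$ and $y^*=0$. In the second, $b_i=\eta>0$ for $i\le2t$ and $b_i=0$ otherwise. Then $x^*=-\frac\eta2\mathbf 1$ and $\|a^*\|^2=t\eta^2$. By (20), $y^*=-L^\dagger a^*$ has norm at most $12t^{5/2}\eta$. Choose $\eta$ so that this bound equals $R$.

After $t$ rounds, the agents $i>3t$ make the same decisions in both instances. By Lemma 1 ii), applied with $\sigma=\beta$, the two errors sum to at least
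$$\frac\beta2\sum_{i>3t}\Big(x_i^2+\big(x_i+\tfrac\eta2\big)^2\Big)\ge\frac{\beta t\eta^2}{16}=\frac{\beta R^2}{2304\,t^4}.$$

ii) For $\kappa<384$, use i). Otherwise we adapt the split-chain construction used in [5]. Put
$$k=\min\{t,\lfloor\sqrt{\kappa/384}\rfloor\},\qquad r=\lceil t/k\rceil,\qquad\sigma'=\frac\beta{384k^2}\ge\sigma.$$
Take a path of $3r$ agents, with $M=0$, $Q=12k$, $A_i=I$ and $b_i=0$. Let $f_i(x)=\frac{\sigma'}2\|x\|^2+\frac\beta8\psi_i(x)$, where
$$\psi_i(x)=\begin{cases}(x^{[1]}-\eta)^2+\sum_{l\text{ even}}(x^{[l]}-x^{[l+1]})^2,&i\le r,\\ \|x\|^2,&r<i\le2r,\\ \sum_{l\text{ odd}}(x^{[l]}-x^{[l+1]})^2,&i>2r,\end{cases}$$
and the sums run over $1\le l<Q$. The eigenvalues of the Hessians lie in $[\sigma',\beta]$.

Initially only index $1$ is available, and only in the left group. Each further index requires a crossing between the outer groups, which takes $r+1$ rounds. Thus coordinate $k+1$ of every $x_i^{(t)}$ is zero.

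Let $X$ and $-Z$ be the mean decisions of the left and right groups. By feasibility, the middle group has mean $Z-X$. The sequence
$$\eta,\ X^{[1]},\ Z^{[1]},\ Z^{[2]},\ X^{[2]},\ X^{[3]},\ \dots$$
reaches index $k+1$, and hence the value zero, in $2k+1$ steps. By Jensen's inequality, the total cost is at least $r\beta/8$ times the sum of the squared steps. It is therefore at least $r\beta\eta^2/(24k)$.

On the other hand, assign $x^{[l]}=\eta(1-l/Q)$ to the left agents, its negative to the right agents, and zero to the rest. This is feasible, so
$$\phi^*\le r\eta^2\Big(\frac{\sigma'Q}3+\frac\beta{8Q}\Big)=\frac{r\beta\eta^2}{48k}.$$
Hence the error is at least $\phi^*\ge\frac{\sigma'}2\|x^*\|^2$. The same comparison shows that $x^*\ne0$ for $\eta>0$.

Since $x^*$ is proportional to $\eta$, we can choose $\eta$ so that $y^*=-L^\dagger x^*$ has norm $R$. Then (20) gives $\|x^*\|\ge4R/(27r^2)$. As $r\le2t/k$, the error is $\Omega(\beta R^2k^2/t^4)$, which is the claim. ∎

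Finally, we show that two simpler approaches cannot give Theorem 1. The first includes the accelerated algorithm of [1].

**Proposition 2.** *Let $f_i(x_i)=\frac\beta2x_i^2$ and $A_i=1$, with one constraint. In each case below, some network and some $b$ with $\|y^*\|\le R$ force $\phi(y)-\phi^*=\Omega(\beta R^2/t^2)$.*

*i) The constraint is an equality, $\nabla\phi$ is evaluated $t$ times, and each query and the output $y$ lie in the span of the earlier gradients.*

*ii) The constraint is an inequality, and $Ly$ is a linear function of $b$ computed in $t$ rounds.*

**Proof.** i) This is the polynomial argument of [10]. On a path, put $b=-Ly^*$, so that $\phi(y)=\frac\beta2\|L(y-y^*)\|^2$. The output has error $\frac\beta2\|\psi(L)y^*\|^2$ for some odd polynomial $\psi$ of degree at most $2t+1$ with $\psi'(0)=1$.

Bernstein's inequality gives $\max_{[0,1]}|\psi|\ge1/(2t+1)$. Choose $N$ so large that every point of $[0,1]$ is within $\frac12(2t+1)^{-2}$ of an eigenvalue of $L$. By Markov's inequality for derivatives, $\psi^2\ge\frac14(2t+1)^{-2}$ at some eigenvalue.

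By the minimax theorem, there is one probability distribution on the spectrum under which the mean of $\psi^2$ satisfies this bound for all such $\psi$. Choose $y^*$ whose squared eigenvector coefficients are $R^2$ times these probabilities.

ii) Take the hypercube $\{\pm1\}^{4t}$, with all weights equal to $1/(4t+1)$. Write $b+Ly=Sb$. Then $\mathbf 1^TS=\mathbf 1^T$, $S_{ij}=0$ when $\operatorname{dist}(i,j)>t$, and $\phi(y)=\frac\beta2\|(Sb)_+\|^2$.

If some $S_{ij}<0$, let $b$ be a large negative multiple of the $j$-th unit vector. Then $y^*=0$ is optimal, and the error is arbitrarily large.

Otherwise, let $\chi_1,\dots,\chi_{4t}$ be the coordinate functions. They satisfy $L\chi_k=\frac2{4t+1}\chi_k$, and
$$\frac1{4t}\sum_k\langle\chi_k,S\chi_k\rangle=\sum_{i,j}S_{ij}\Big(1-\frac{\operatorname{dist}(i,j)}{2t}\Big)\ge\frac N2.$$
Thus $\|S\chi_k\|\ge\frac12\|\chi_k\|$ for some $k$. Let $b$ be a multiple of $\chi_k$ of norm $2R/(4t+1)$, with its sign chosen so that $\|(Sb)_+\|^2\ge\|b\|^2/8$. Then $y^*=-\frac{4t+1}2b$ has norm $R$ and $\phi(y^*)=0$. The error is at least $\beta R^2/(4(4t+1)^2)$. ∎

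## 6 Conclusion

For strongly convex costs and fixed $\kappa$, the optimal worst-case error of violation-free distributed optimization is of order $\beta R^2/t^4$. Inequality constraints do not change this order, however much slack they carry. Among zero-respecting methods, the rate $t^{-2}$ of [1] is optimal for the first $\sqrt\kappa$ rounds and can be improved once $t\gg\sqrt\kappa\ln(2\kappa)$.

We have not optimized the absolute constants or tested the algorithm numerically. It remains open whether the factor $\ln^2(2\kappa)$ can be removed, and whether algorithms with unrestricted messages can avoid the factor $\kappa$.
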